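# Input-Driven Hopfield Networks Retrieve Quadratically Many Memories from Any Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven plasticity (IDP) Hopfield model of Betteti, Baggio, Bullo and Zampieri, the input acts on the synapses, so that a noisy network may follow its environment without being reset. Existing retrieval theorems assume orthogonal memories, and hence at most $N$ memories on $N$ neurons. We prove a global retrieval theorem for the noisy model with $cN^2$ random memories, valid for all bounded inputs at once. The outcome is decided by one explicit number $\lambda$, computed from the noise level and the two largest saliency weights. If $\lambda>0$, the network reaches the most salient memory from every bounded initial state and keeps it for an exponentially long time. The worst-case retrieval time is $\log N/(2\lambda)$ to leading order, and the stationary distribution concentrates on that memory. If $\lambda<0$, retrieval can take exponentially long. The order $N^2$ cannot be improved.

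## 1 Introduction

A Hopfield network [1] with $N$ neurons stores order $N$ random memories, and three-body interactions raise this to order $N^2$ [2, 3]. These capacity results, like recent studies of the retrieval dynamics [4, 5], concern a network whose state has been set close to the memory. From other states the network may reach a different memory or a spurious mixture [6].

Betteti, Baggio, Bullo and Zampieri [7] proposed the IDP model to remove the need for this reset. Each memory enters the synaptic matrix with a saliency weight, equal to its overlap with the input. For orthogonal memories, they determined which memories are locally stable equilibria. Their simulations suggest much more. With noise, the network abandons its previous recall after a short delay, selects the dominant component of a highly mixed input, and stays there.

This behavior has remained unproved. The drift is not a gradient, so the stationary distribution is not the Gibbs measure of the energy. Betteti and Bullo [8] compare the stationary masses of two wells, but assume an additional identity for the unknown density. Later work [9, 10] develops a theory of sequential retrieval. The rigorous results of [10] still require orthogonality, and random memories and noise are treated there numerically.

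We determine when noisy retrieval succeeds from every initial state, how long it takes, and the order of the number of memories that can be stored. The IDP model turns out to have the capacity of a three-body network while needing no reset.

## 2 Results

### 2.1 Primer on the Noisy IDP Model

On $\mathbb R^N$ we use $\langle x,y\rangle=x^\top y/N$ and $\|x\|^2=\langle x,x\rangle$. The memories $\xi^1,\dots,\xi^P$ are independent and uniform in $\{-1,1\}^N$. For an input $u\in\mathbb R^N$, the dynamics are

$$
dx=\big(-x+W(u)\Psi(x)\big)\,dt+\sigma\,dB,\qquad W(u)=\frac1N\sum_{\mu=1}^P\alpha_\mu\,\xi^\mu\xi^{\mu\top},\qquad \alpha_\mu=\langle\xi^\mu,u\rangle. \tag{1}
$$

Here $B$ is a standard Brownian motion in $\mathbb R^N$, and $\Psi$ applies $\tanh$ to each coordinate. This is the model of [7] with the input rescaled by $N$. A gain inside $\tanh$ can be absorbed into $x$, $u$ and $\sigma$.

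Let $z$ be the stationary solution of $dz=-z\,dt+\sigma\,dB$, with $z(0)\sim\mathcal N(0,\frac{\sigma^2}{2}I)$ independent of $B$. Then $y=x-z$ is the filtered synaptic current:

$$
\dot y=-y+W(u)\Psi(x). \tag{2}
$$

Given an accuracy $\varepsilon$, we say that the network *recalls* a vector $v$ at time $t$ if $\|y(t)-v\|\le\varepsilon$. When $v=\gamma\xi^\mu$ with $\gamma>0$, the signs of $y(t)$ reproduce $\xi^\mu$ on all but a fraction $\varepsilon^2/\gamma^2$ of the neurons.

Averaging over the noise gives the *effective activation function*

$$
\phi(h)=\mathbb E\tanh\big(h+z_1(0)\big).
$$

For each input, relabel the memories so that $\alpha_1\ge\alpha_2$ are the two largest saliency weights. For $j=1,2$, let $\gamma_j$ be the largest nonnegative solution of $\gamma=\alpha_j\phi(\gamma)$. It is zero when $\alpha_j\phi'(0)\le1$. Define

$$
\lambda=\alpha_1\phi'(\gamma_2)-1. \tag{3}
$$

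### 2.2 Global Retrieval at Quadratic Load

**Theorem 1 (Global retrieval).** *Fix $\sigma,R,\varepsilon>0$. There is $c>0$ such that, for all large $N$ and $2\le P\le cN^2$, the memories have the following property with probability at least $1-e^{-cN}$. For every input with $\|u\|\le R$, each statement below holds with probability at least $1-N^{-c}$ over the noise.*

1. *Let $\lambda\ge\varepsilon$, and let $x(0)$ be any state with $\|x(0)\|\le R$. Then the network recalls the same one of the two vectors $\pm\gamma_1\xi^1$ at all times*
$$(1+\varepsilon)\frac{\log N}{2\lambda}\le t\le e^{cN}.$$

2. *Let $\lambda\ge\varepsilon$, and let $y(0)=\gamma_2\xi^2+s\xi^1$ for a suitable number $s$ that does not depend on the noise. Then the network recalls $\gamma_2\xi^2$ at all times*
$$t\le(1-\varepsilon)\frac{\log N}{2\lambda}.$$

3. *Let $\lambda\le-\varepsilon$ and $y(0)=\gamma_2\xi^2$. Then the network recalls $\gamma_2\xi^2$ at all times $t\le e^{cN}$.*

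The input and the initial state may be chosen with full knowledge of the memories. The input may mix any number of memories, with weights of either sign. The sign ambiguity in part 1 is unavoidable, since (1) is symmetric under $x\mapsto-x$. When $\gamma_2=0$, parts 2 and 3 describe a network that stays in the confusion state of [7].

### 2.3 The Quadratic Load Is Optimal

Beyond quadratic load, even a perfect cue fails. Fix a memory $\xi^1$, and let $\Pi$ be the projection onto its orthogonal complement.

**Theorem 2 (Capacity upper bound).** *Suppose that $\ell=\sqrt P/N$ is bounded away from zero and $\log P\le N^{1/4}$. With probability tending to one, the following holds for all $g>0$ and $v\ne0$, with $W=W(g\xi^1)$. If*
$$\|\Pi v\|\le\theta\|v\|\quad\text{and}\quad\|\Pi Wv\|\le\theta\|Wv\|,$$
*then $\theta\ge c_0\min(1,\ell)$, where $c_0>0$ is absolute.*

To apply this, suppose that the network recalls $\gamma\xi^1$ throughout $[T,2T]$, with $\gamma>0$ fixed and $T\to\infty$. Let $v$ be the average of $\Psi(x)$ over this interval. By ergodicity of $z$, the vector $v$ is within $\varepsilon+o(1)$ of $\phi(\gamma)\xi^1$ with probability tending to one. By (2), $Wv$ is within $\varepsilon+o(1)$ of $\gamma\xi^1$. For small $\varepsilon$, Theorem 2 forces $P=O(\varepsilon^2N^2)$. Together with Theorem 1, this shows that **retrieval with vanishing error is possible exactly when $P=o(N^2)$**, within the range $\log P\le N^{1/4}$.

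### 2.4 Stationary Concentration and Error Correction

The first consequence proves, for $\lambda>0$, the concentration predicted in [7] and studied in [8].

**Corollary 3 (Stationary distribution).** *In the setting of Theorem 1, after decreasing $c$, let $\lambda\ge\varepsilon$. The stationary distribution of (1) gives mass at least $1-N^{-c}$ to the states with*
$$\big|\,|\langle\xi^1,x\rangle|-\gamma_1\big|\le2\varepsilon,\qquad\max_{\mu\ne1}|\langle\xi^\mu,x\rangle|\le2\varepsilon.$$

**Corollary 4 (Adversarial errors).** *In the same setting, let $R\ge2/\phi'(0)$. Suppose that $\tilde\xi$ is obtained from any memory by flipping any set of at most $(\frac14-\varepsilon)N$ entries. Then, for $u=2\tilde\xi/\phi'(0)$, that memory is the most salient one and $\lambda\ge4\varepsilon$. Hence part 1 of Theorem 1 applies.*

The fraction $\frac14$ is optimal for any decoder, because two random memories differ in about $N/2$ entries.

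## 3 Discussion

### How Noise Helps

In [7], switching is explained by fluctuations that push the state out of a shallow well. Part 3 of Theorem 1 shows that, in a large network, a well that survives averaging over the noise holds the state for an exponentially long time. Fast switching occurs because noise replaces $\tanh$ by $\phi$, and this can remove the well.

As $\sigma$ grows, $\phi'(0)$ decreases continuously from $1$ to $0$. Whenever $\alpha_1>\max(1,\alpha_2)$, there is therefore a range of noise levels with $\alpha_2\phi'(0)\le1<\alpha_1\phi'(0)$, and in this range $\lambda>0$. Suitable noise thus resolves any fixed saliency gap, however small.

### Relation to Earlier Methods

The reduced equations used below have the mean-field form of [6]. For Glauber dynamics with finitely many weighted memories, they were studied in [11]. Analogues of $\lambda$ appear as local stability exponents in [11] and [7]. Smoothing of a sigmoid by noise is familiar from mean-field theory [12], and logarithmic exit times from a saddle in fixed dimension go back to Kifer [13].

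The proof borrows three general devices: the separation of large and small overlaps [14], the use of Sard's theorem for perturbed gradient flows [15], and the comparison of two nearby trajectories at a saddle [16].

The main difficulty is that, at quadratic load, the crosstalk is of constant size. The fluctuation that starts a retrieval is only of size $N^{-1/2}$. We show that at every unwanted equilibrium of the reduced dynamics, the dominant memory is strictly the most unstable direction (Lemma 7). This property lets the small fluctuation grow for a time of order $\log N$ in spite of the much larger crosstalk.

### Future Work

For $\lambda<0$, we do not determine which well carries the stationary mass. The constant $c$ comes from a compactness argument and is not explicit. The critical case $\lambda=0$ and the firing rate version of the model also remain open.

# Supporting Information

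## Notation

We assume that $\varepsilon<1\le R$ and that $N$ is large. The constants $C,c>0$ may change from line to line. On $\ell^2$ we write $a\cdot b$ and $|a|$, and we identify $\mathbb R^K$ with the span of $e_1,\dots,e_K$. We put $s^+=\max(s,0)$. Besides textbook tools, we use four facts.

- **(F1)** An $N\times j$ matrix of independent uniform signs has spectral norm at most $C(\sqrt N+\sqrt j+t)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 4.4.5].
- **(F2)** Suppose a process has subgaussian increments for a metric with covering numbers $\mathcal N(r)$. Its oscillation is at most $C\big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+t\cdot\mathrm{diam}\big)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 8.1.6].
- **(F3)** Marginals of log-concave functions are log-concave [18].
- **(F4)** If $p\le\frac12$, two sets of Gaussian measure at least $p$ are at Cameron–Martin distance at most $C\sqrt{\log(1/p)}$ [19].

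## Crosstalk Between Memories

**Lemma 5 (Uniform crosstalk bound).** *Let $\log P\le N^{1/4}$. There is an absolute $C_0\ge1$ such that, with probability at least $1-4e^{-N}$, the following holds for all $\|u\|\le1$.*

*(a) The $j$-th largest of the $|\alpha_\mu|$ is at most $C_0\big(j^{-1/2}+\sqrt{\log(eP/j)/N}\big)$.*

*(b) For every index set $S$ with $|S|\le\sqrt N$,*
$$\Big\|\frac1N\sum_{\mu\notin S}\alpha_\mu\xi^\mu\xi^{\mu\top}\Big\|\le C_0\Big(\max_{\mu\notin S}|\alpha_\mu|+\frac{\sqrt P}{N}+N^{-1/6}\Big).$$

*Proof.* Apply (F1) with $t^2=N+2j\log(eP/j)$ to every set $J$ of $j$ memories. With probability at least $1-2e^{-N}$, for all $J$ and $v$,

$$
\sum_{\mu\in J}\langle\xi^\mu,v\rangle^2\le C\Big(1+\frac{j\log(eP/j)}N\Big)\|v\|^2. \tag{4}
$$

This gives (a).

For (b), let $\|v\|\le1$ and $\beta_\mu=\langle\xi^\mu,v\rangle$. We must bound $\sum_{\mu\notin S}\alpha_\mu\beta_\mu^2$. Put $\tau=N^{-1/3}$, let $\chi$ clip its argument to $[-\tau,\tau]$, and define

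$$Z(u,v)=\sum_{\mu=1}^P\chi(\alpha_\mu)\chi(\beta_\mu)^2.$$

Let $J$ consist of $S$ and of the indices with $|\alpha_\mu|>\tau$ or $|\beta_\mu|>\tau$. By (a), $|J|\le CN^{2/3}$, so (4) gives $\sum_J\beta_\mu^2\le C$. Therefore

$$\Big|\sum_{\mu\notin S}\alpha_\mu\beta_\mu^2-Z(u,v)\Big|\le C\Big(\max_{\mu\notin S}|\alpha_\mu|+\tau\Big).$$

To bound $Z$, condition on the memories up to their overall signs. This determines whether (4) holds. Each term of $Z$ is odd in $\xi^\mu$, so conditionally $Z$ is a sum of independent signs with fixed coefficients. Put $D^2=\tau^4+P/N^3$. For $\|w\|\le d\le2$, part (a) gives

$$
\sum_\mu\min\big(2\tau,|\langle\xi^\mu,w\rangle|\big)^6\le C\sum_{j=1}^P\Big[\min\Big(\tau^6,\frac{d^6}{j^3}\Big)+\frac{d^6\log^3(eP/j)}{N^3}\Big]\le CD^2d^2.
$$

Suppose $\|u-u'\|,\|v-v'\|\le d$. Replace the three factors in each term one at a time, and apply Hölder's inequality with exponents $6,6,6$. The coefficient vectors of $Z(u,v)$ and $Z(u',v')$ then differ by at most $CDd^{1/3}$ in Euclidean norm.

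The set of pairs $(u,v)$ has $d$-covering number at most $(3/d)^{2N}$, and $Z(0,0)=0$. By (F2), with conditional probability at least $1-2e^{-N}$,

$$\sup|Z|\le CD\sqrt N\le C\big(N^{-1/6}+\sqrt P/N\big).\qquad\square$$

*Proof of Theorem 2.* By homogeneity take $g=1$. Lemma 5(b) with $S=\emptyset$ gives $\|W\|\le C(1+\ell)$. We have $W\xi^1=\xi^1+V$, where $V=\sum_{\mu\ge2}\alpha_\mu^2\xi^\mu$, and

$$\|V\|^2=\sum_{\mu\ge2}\alpha_\mu^4+2\sum_{2\le\mu<\nu}\alpha_\mu^2\alpha_\nu^2\langle\xi^\mu,\xi^\nu\rangle.$$

The first sum has mean $(3+o(1))\ell^2$ and variance $O(P/N^4)$. The terms of the second are centered and uncorrelated by sign symmetry, and each has variance $O(N^{-5})$. Also $\mathbb E\langle V,\xi^1\rangle^2=O(P/N^3)$. By Chebyshev's inequality, $\|\Pi W\xi^1\|\ge\ell$ with probability tending to one.

If $\|v\|=1$ satisfies the hypotheses with $\theta<1$, then

$$\ell\sqrt{1-\theta^2}\le\|\Pi Wv\|+\|W\|\,\|\Pi v\|\le2\theta\|W\|\le C\theta(1+\ell).$$

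This gives the claim. $\square$

## The Effective Activation Function

The function $\phi$ is smooth, odd and increasing, with $|\phi|,|\phi'|,|\phi''|\le1$.

**Lemma 6 (Shape of $\phi$).**

*(a) The function $-\phi''$ is positive and log-concave on $(0,\infty)$.*

*(b) For $h>0$ and $s\in\mathbb R$,*
$$\phi'(s+h)+\phi'(s-h)\ge\frac{\phi'(h)}{\phi(h)}\big(\phi(s+h)-\phi(s-h)\big).$$

*(c) For $0<2h\le\gamma$,*
$$\frac{h\phi'(h)}{\phi(h)}\ge\frac{\gamma^2}{\phi(\gamma)^2}\,\phi'(0)\phi'(\gamma).$$

*Proof.* (a) This is an instance of the preservation of log-concavity by the Dirichlet heat flow [20]. Directly, for $s>0$, $-\phi''(s)$ is a positive multiple of

$$\int_0^\infty\tanh r\,\operatorname{sech}^2r\;e^{-(s-r)^2/\sigma^2}\big(1-e^{-4sr/\sigma^2}\big)\,dr.$$

Each factor is log-concave in $(s,r)\in(0,\infty)^2$. For the last one, note that $t\mapsto\log(1-e^{-e^t})$ is increasing and concave, and that $\log(sr)$ is concave. Now apply (F3).

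(b) Put $n(r)=\tanh'(r+h)+\tanh'(r-h)$ and $k(r)=\tanh(r+h)-\tanh(r-h)$. Both are even and positive, and

$$\frac{n(r)}{k(r)}=\frac1{\sinh2h}\Big(\frac{\cosh(r+h)}{\cosh(r-h)}+\frac{\cosh(r-h)}{\cosh(r+h)}\Big)$$

increases on $r\ge0$. The corresponding ratio for $\phi$ at $s$ is the average of $n/k$ over $r\ge0$ with weight $k(r)e^{-r^2/\sigma^2}\cosh(2rs/\sigma^2)$. The last factor is nondecreasing in $r$, and nondecreasing functions are nonnegatively correlated. So the average is at least its value at $s=0$, which is $\phi'(h)/\phi(h)$.

(c) Let $L=-\phi''/\phi'$ and $Q=L'/2+L^2/4$. We first show that $Q$ is nonnegative and nondecreasing on $[0,\infty)$.

Evolve $\tanh$ by the heat equation $\partial_t=\partial_s^2$, which gives $\phi$ at $t=\sigma^2/4$, and define $L$ and $Q$ at each time. Then $\partial_tL=L''-2LL'$. Differentiating shows that $H=2Q'=L''+LL'$ satisfies

$$\partial_tH=H''-2LH'-8L'H+6L(L')^2.$$

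The bounds $|\tanh^{(j+1)}|\le C_j\tanh'$ are preserved by convolution, so $L$ and all its derivatives are bounded. Initially $L=2\tanh$ and $H=0$. At all times $H(0)=0$ by oddness, and $L\ge0$ on $[0,\infty)$ by (a). The maximum principle gives $H\ge0$ on $[0,\infty)$. Also $Q(0)=L'(0)/2\ge0$, which proves the claim about $Q$.

The functions $F=(\phi'(0)/\phi')^{1/2}$ and $G=F\phi/\phi'(0)$ solve $v''=Qv$, with initial data $(v(0),v'(0))$ equal to $(1,0)$ and $(0,1)$ respectively. Hence $G$ is convex on $[0,\infty)$, $G'\ge1$, and $G(s)/s$ is nondecreasing and at least $1$.

By Picard iteration, solutions with nonnegative potential and nonnegative initial data are monotone in both. Since $Q(h+s)\ge Q(s)$, we get $G(h+s)\ge G(h)F(s)+G(s)$ for $s\ge0$. Taking $s=h$ gives $G(2h)\ge2G(h)\sqrt{F(h)}$. Therefore

$$
\frac{\phi(\gamma)^2}{\gamma^2\phi'(0)\phi'(\gamma)}=\frac{G(\gamma)^2}{\gamma^2}\ge\frac{G(2h)^2}{4h^2}\ge\frac{G(h)F(h)}h=\frac{\phi(h)}{h\phi'(h)}.\qquad\square
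$$

By (a), $\phi$ is strictly concave on $[0,\infty)$. Thus $\gamma_j$ is continuous in $\alpha_j$, and a number $h>0$ satisfies $h\le\alpha_j\phi(h)$ exactly when $h\le\gamma_j$. Moreover $\alpha_j\phi'(\gamma_j)\le1$, with strict inequality if $\gamma_j>0$. Finally, for $h\ge0$ and any symmetric random variable $Y$,

$$
0\le\mathbb E\,\phi(h+Y)=\tfrac12\,\mathbb E\int_{Y-h}^{Y+h}\phi'(s)\,ds\le\phi(h). \tag{5}
$$

## Equilibria and Energy of the Reduced Dynamics

We work in $\ell^2$, so that no constant depends on the number of memories retained. Let $R'=2C_0R$, and let $\mathcal A$ be the set of real sequences with

$$\alpha_1\ge\alpha_2,\qquad\alpha_\mu\le\alpha_2^+\ \ (\mu\ge3),\qquad|\alpha_\mu|\le R'/\sqrt\mu\ \ (\mu\ge1).$$

This set is compact in the supremum norm. Fix $\alpha\in\mathcal A$, let $A=\operatorname{diag}(\alpha)$, and define $\gamma_1,\gamma_2,\lambda$ as before.

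Let $\zeta_\mu$ be independent uniform signs. For $a\in\ell^2$, put $X_a=\sum_\mu a_\mu\zeta_\mu$ and

$$m_\mu(a)=\mathbb E[\zeta_\mu\phi(X_a)],\qquad M_{\mu\nu}(a)=\mathbb E[\zeta_\mu\zeta_\nu\phi'(X_a)],\qquad f(a)=-a+Am(a).$$

Then $|m|\le1$, $0\preceq M\preceq\phi'(0)I$ and $Df=-I+AM$. Since $\mathbb EX_b^4\le3|b|^4$, the map $M$ is Lipschitz in operator norm. If $a_\mu=0$, then row and column $\mu$ of $M(a)$ vanish off the diagonal. In particular,

$$
Df(he_\nu)=\operatorname{diag}\big(\alpha_\mu\phi'(h)-1\big)_{\mu\ge1}. \tag{6}
$$

By (5), $a_\mu m_\mu(a)\ge0$ and $|m_\mu(a)|\le\phi(|a_\mu|)$. Let $\mathcal C=\{f=0\}$. For $a\in\mathcal C$,

$$
a_\mu\ne0\quad\Longrightarrow\quad|a_\mu|\le\alpha_\mu\phi(|a_\mu|)\quad\Longrightarrow\quad\alpha_\mu\ge1. \tag{7}
$$

So $\mathcal C$ is a compact subset of a finite-dimensional coordinate subspace. Define the growth rates

$$r_1(a)=\alpha_1\mathbb E\,\phi'(X_a)-1,\qquad r_\perp(a)=\sup\{b\cdot Df(a)b:\ |b|=1,\ b_1=0\}.$$

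Both are bounded and Lipschitz, and $r_\perp\ge-1$ because $\alpha_\mu\to0$.

**Lemma 7 (The dominant memory is the most unstable direction).** *Let $\lambda>0$. Then $\gamma_1>0$, and $Df$ is negative definite at the equilibria $\pm\gamma_1e_1$. Every $a$ in $\mathcal C_0=\mathcal C\setminus\{\pm\gamma_1e_1\}$ satisfies*
$$a_1=0,\qquad r_1(a)\ge\lambda,\qquad r_\perp(a)<r_1(a).$$

*Proof.* Since $\alpha_2^+\phi'(\gamma_2)\le1<\alpha_1\phi'(\gamma_2)$, we have $\alpha_1>\alpha_2^+$ and $\gamma_1>0$. Formula (6) then settles the points $\pm\gamma_1e_1$ and $0$.

Let $a$ be any other equilibrium. By symmetry, assume all $a_\mu\ge0$. The symmetric variable $Y=\sum_{\mu\ge2}a_\mu\zeta_\mu$ is not identically zero, so (7) gives $\gamma:=\gamma_2>0$. Put

$$\rho(s)=s/\alpha_2-\phi(s).$$

This function is odd, strictly convex on $[0,\infty)$, and zero at $\gamma$. Let $s_0\in(0,\gamma)$ be its minimizer on $[0,\infty)$.

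*Step 1: $a_1<\gamma$.* The equilibrium equations give

$$\mathbb E[Y\phi(a_1+Y)]=\sum_{\mu\ge2,\ a_\mu\ne0}a_\mu^2/\alpha_\mu\ge\mathbb EY^2/\alpha_2.$$

Hence $\mathbb E[Y\rho(a_1+Y)]\le0$. By symmetry of $Y$, this reads

$$
\mathbb E\Big[|Y|\big(\rho(|Y|+a_1)+\rho(|Y|-a_1)\big)\Big]\le0. \tag{8}
$$

Suppose $a_1\ge\gamma$. For $0<s\le a_1$ we have $\rho(a_1+s)>\rho(a_1-s)$, since $\rho$ is nonpositive on $[0,\gamma]$ and strictly increasing beyond $\gamma$. For $s>a_1$, convexity gives $\rho(s+a_1)+\rho(s-a_1)\ge2\rho(s)>0$. The integrand in (8) is therefore positive whenever $Y\ne0$, a contradiction.

*Step 2: $a_1=0$ and $r_1(a)\ge\lambda$.* Let $\bar\rho(s)=\rho(\max(|s|,s_0))$. This function is even and convex, and $\bar\rho\le\rho$ on $[-\gamma,\infty)$. Thus

$$q(s,t)=\bar\rho(s+t)+\bar\rho(s-t)$$

is nondecreasing in $|s|$ and in $|t|$. By the correlation inequality for nondecreasing functions, Step 1 and (8),

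$$\mathbb E|Y|\cdot\mathbb E\,q(|Y|,a_1)\le\mathbb E\big[|Y|\,q(|Y|,a_1)\big]\le0.$$

It follows that

$$
\mathbb E\,\bar\rho(Y+t)=\tfrac12\,\mathbb E\,q(|Y|,t)\le0\qquad(0\le t\le a_1). \tag{9}
$$

On $(s_0,\infty)$, the function $\rho'(s)=\int_{s_0}^s(-\phi'')$ is log-concave, by Lemma 6(a) and (F3). So $\rho''/\rho'$ is nonincreasing there. With $\vartheta=\rho''(\gamma)/\rho'(\gamma)>0$, the function $\rho'-\vartheta\rho$ therefore attains its maximum over $[s_0,\infty)$ at $\gamma$. Since $\rho'$ is even and increases with $|s|$, we obtain

$$\rho'(s)\le\rho'(\gamma)+\vartheta\,\bar\rho(s)\qquad(s\in\mathbb R).$$

Combined with (9), this gives $\mathbb E\,\phi'(Y+t)\ge\phi'(\gamma)$ for $0\le t\le a_1$. Consequently

$$a_1=\alpha_1\int_0^{a_1}\mathbb E\,\phi'(Y+t)\,dt\ge(1+\lambda)a_1.$$

So $a_1=0$. Writing $p=\mathbb E\,\phi'(Y)$, we also get $r_1(a)=\alpha_1p-1\ge\lambda$.

*Step 3: $r_\perp(a)<r_1(a)$.* If $a$ has one nonzero coordinate, this follows from (6). Otherwise choose distinct indices with $a_\mu\ge a_\nu=h>0$. Conditioning on $\zeta_\mu,\zeta_\nu$ and using (5),

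$$a_\mu+a_\nu\le\alpha_2(m_\mu+m_\nu)\le\alpha_2\,\phi(a_\mu+a_\nu).$$

Hence $2h\le\gamma$. Apply Lemma 6(b) at $s=Y-h\zeta_\nu$ and take expectations. Then use $m_\nu\ge h/\alpha_2$ and Lemma 6(c), where $\gamma/\phi(\gamma)=\alpha_2$:

$$p\ge\frac{\phi'(h)}{\phi(h)}\,m_\nu\ge\frac{h\phi'(h)}{\alpha_2\phi(h)}\ge\alpha_2\phi'(0)\phi'(\gamma).$$

Therefore $\alpha_1p\ge(1+\lambda)\alpha_2\phi'(0)$.

The operator $AM(a)$ is block diagonal. Its block on the support of $a$ has norm at most $\alpha_2\phi'(0)$, by (7). Its other block is diagonal, with entries $\alpha_\mu p$. Hence $r_\perp(a)\le\alpha_2\phi'(0)-1<r_1(a)$. $\square$

**Lemma 8 (Bounded time away from equilibria).** *For every $\delta>0$ there are $T_0,\omega_0>0$ with the following property. Any $C^1$ path with $|a|\le3R'$ and $|\dot a-f(a)|\le\omega_0$, on a time interval of any length, spends total time at most $T_0$ at distance $\delta$ or more from $\mathcal C$.*

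*Proof.* Consider the Hopfield energy

$$\mathcal E(a)=-\tfrac12\,m\cdot Am+a\cdot m-\mathbb E\int_0^{X_a}\phi(s)\,ds,\qquad\nabla\mathcal E=-Mf.$$

It is bounded and Lipschitz on the ball $|a|\le3R'$. For $|b|=1$ and $h>0$, the Cauchy–Schwarz and Chebyshev inequalities give $b\cdot M(a)b\ge\phi'(h)(1-\sqrt3|a|/h)$. So $M\succeq c_2I$ on the ball for some $c_2>0$, and along the path

$$
\dot{\mathcal E}\le-|f|\,(c_2|f|-\omega_0). \tag{10}
$$

Since $A$ is compact, any sequence with $f(a_n)\to0$ has a subsequence converging to a point of $\mathcal C$. Thus $|f|$ is bounded below outside each neighborhood of $\mathcal C$. The path has bounded speed. So there are $h_0,b_0>0$, depending on $\delta$, such that the following holds for all small $\omega_0$: whenever $\operatorname{dist}(a(t),\mathcal C)\ge\delta$, the energy falls by at least $2b_0$ during $[t,t+h_0]$.

Apply Sard's theorem to $\mathcal E$ on a finite-dimensional subspace containing $\mathcal C$. The compact set $\mathcal E(\mathcal C)$ has measure zero. We can therefore choose a smooth function $\Gamma$ with $0\le\Gamma'\le1$, with $\Gamma'=0$ near $\mathcal E(\mathcal C)$, and with $\int(1-\Gamma')\le b_0$.

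Where $\Gamma'(\mathcal E)>0$, the quantity $|f|$ is bounded below. By (10), after decreasing $\omega_0$, the function $\Gamma(\mathcal E)$ is nonincreasing along the path. It falls by at least $b_0$ on each interval $[t,t+h_0]$ as above. Since $\Gamma(\mathcal E)$ is bounded, the times in question are covered by a bounded number of intervals of length $h_0$. $\square$

## Stochastic Dynamics

We now prove Theorem 1.

### Step 1: Reduction to a Fixed Saliency Sequence

Given $u$, order the memories with $\mu\ge3$ by decreasing $|\alpha_\mu|$. For $K\ge2$, define

$$\Xi a=\sum_{\mu\le K}a_\mu\xi^\mu,\qquad\Xi^*v=\big(\langle\xi^\mu,v\rangle\big)_{\mu\le K}.$$

The signs of $K$ memories divide the neurons into $2^K$ classes. Fix $K$ and $\iota>0$. By Hoeffding's inequality and a union bound, with probability $1-e^{-cN}$, every class of every $K$-tuple contains a fraction of the neurons within $\iota$ of $2^{-K}$. We take $\iota$ as small as needed in terms of $K$ and a parameter $\omega\in(0,1)$. In particular,

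$$\|\Xi^*\Xi-I\|\le\omega^2,\qquad\|\Xi\|\le2,\qquad\frac1N\sum_i(\Xi b)_i^4\le4|b|^4.$$

Since $|\tanh''|\le1$, the Cauchy–Schwarz inequality then gives

$$
\|\Xi^*(D\Psi(x)-D\Psi(x'))\Xi\|\le2\|x-x'\|. \tag{11}
$$

Fix $\alpha\in\mathcal A$ with $|\lambda|\ge\varepsilon$. From now on $A,\lambda,\gamma_j$ refer to this sequence, while $\lambda(u),\gamma_j(u)$ refer to the input. Call $u$ *$(K,\omega)$-close* to $\alpha$ if

$$\|W(u)-\Xi A\Xi^*\|\le\omega^2,\qquad|\lambda(u)-\lambda|\le\omega,\qquad|\gamma_j(u)-\gamma_j|\le\omega\quad(j=1,2).$$

Steps 2–6 produce a number $\omega(\alpha)>0$ that does not depend on $K$. They show that, for each fixed $K$, the conclusions of the theorem hold for all $(K,\omega)$-close inputs, with some $c=c(\alpha,K)>0$.

This suffices. Give each such $\alpha$ a neighborhood of radius at most $\omega(\alpha)^2/8$ on which $\lambda,\gamma_1,\gamma_2$ vary by at most $\omega(\alpha)$. Finitely many of these neighborhoods cover $\mathcal A\cap\{|\lambda|\ge\varepsilon\}$. Let $\omega_*$ be the smallest of their values of $\omega$.

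By Lemma 5, we can choose $K$ large and $c$ small so that, for every $\|u\|\le R$, the memories with $\mu>K$ contribute at most $\omega_*^2/2$ to $W(u)$ in norm. If $P<K$, use $K=P$. By Lemma 5(a), the first $K$ saliency weights, followed by zeros, form an element of $\mathcal A$. So every input with $|\lambda(u)|\ge\varepsilon$ is close to one of the finitely many centers.

For the fixed $\alpha$, we choose small constants in the order

$$\varepsilon\gg\kappa\gg\delta\gg\eta\gg\omega.$$

Each may depend on $\alpha,\sigma,R$ and the preceding ones. The time $T_0$ is given by Lemma 8 for this $\delta$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\sigma$ and $R$.

### Step 2: The Reduced Equations

Let $\mathcal G$ be the event that, for all $t\le e^{cN}$ and all $a\in\mathbb R^K$,

$$\|z\|\le\sigma,\qquad|\Xi^*z|\le\omega^2,$$
$$|\Xi^*\Psi(\Xi a+z)-m(a)|\le\omega^2,\qquad\|\Xi^*D\Psi(\Xi a+z)\Xi-M(a)\|\le\omega^2,$$

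where $z=z(t)$ and $M(a)$ is restricted to $\mathbb R^K$. We claim that $\mathbb P(\mathcal G)\ge1-e^{-cN}$ for small $c>0$.

At a fixed time, the $z_i$ are independent Gaussians. The first two bounds hold, with room to spare, up to an exponentially small probability. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $z_i$ in each class is within $\iota$ of the Gaussian one, again up to an exponentially small probability. The vector $\Xi a$ is constant on each class, and $\tanh$ and $\tanh'$ have total variation $2$. This gives the last two bounds with $\omega^2/2$, for all $a$ at once.

On a sufficiently short time interval of fixed length, $z$ moves by at most $\iota$ in norm, up to an exponentially small probability. This follows from Bernstein's inequality for the squared maximal displacements of the coordinates. A union bound over a time grid, together with (11), proves the claim.

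Write $y=\Xi a+w$, where

$$\dot a=-a+A\Xi^*\Psi(x),\qquad\dot w=-w+(W(u)-\Xi A\Xi^*)\Psi(x).$$

For part 1, take $a(0)=0$, $w(0)=y(0)$ and $t_0=\log((R+\sigma)/\omega^2)$. For parts 2 and 3, take $w(0)=0$ and $t_0=0$. Every ball $|a|\le r$ with $r\ge2R'$ is invariant, and so is the ball $\|w\|\le2\omega^2$. On $\mathcal G$, the latter is reached by time $t_0$. Hence, on $\mathcal G$ and for $t_0\le t\le e^{cN}$,

$$
\dot a=f(a)+O(\omega^2),\qquad\langle\xi^1,x\rangle=a_1+O(\omega^2). \tag{12}
$$

In particular, Lemma 8 applies to $a$. All pathwise statements below refer to this event and this time range.

Consider a second solution $x'=\Xi a'+w'+z'$ with $|a'|\le3R'$ and $\|w'\|\le2\omega^2$, possibly driven by different noise. Put

$$\Delta=\big(a'-a,\ (w'-w)/\omega\big),$$

with the product Hilbert norm. We have $\Psi(x')-\Psi(x)=\bar D\,(x'-x)$, where $\bar D$ is the average of $D\Psi$ along the segment from $x$ to $x'$. By (11) and the definition of $\mathcal G$,

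$$\Xi^*\bar D\,\Xi=M(a)+O\big(\omega^2+|a'-a|+\|z'-z\|\big).$$

Subtracting the equations of the two solutions gives

$$
\dot\Delta=\big(Df(a)\oplus(-I)\big)\Delta+O\big((\omega+|\Delta|)\,|\Delta|+\|z'-z\|\big). \tag{13}
$$

Unlike (12), this equation contains no additive error from the crosstalk.

### Step 3: Trapping, and Part 3

Let $a^\star\in\mathcal C$, and suppose that $Df(a^\star)$ is diagonal and negative definite. For small $\delta$, the quantity $(a-a^\star)\cdot f(a)$ is negative and bounded away from zero on the sphere $|a-a^\star|=\delta$. By (12), for small $\omega$ the path cannot leave the closed $\delta$-ball around $a^\star$. Inside this ball,

$$\|y-\Xi a^\star\|\le2\delta+2\omega^2\le\varepsilon-\omega.$$

If $\lambda<0$, formula (6) shows that this applies to $a^\star=\gamma_2e_2$. This proves part 3. If $\lambda>0$, it applies to $a^\star=\pm\gamma_1e_1$.

### Step 4: A Small Overlap Leads to Retrieval

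From now on $\lambda\ge\varepsilon$. By Lemma 7 and compactness of $\mathcal C_0$, we can choose $\kappa$ and then $\delta<\gamma_1/2$ so that

$$
r_1\ge\lambda-\kappa,\qquad r_\perp\le r_1-\kappa\qquad\text{within distance }\delta\text{ of }\mathcal C_0. \tag{14}
$$

*Claim.* If $|a_1|\ge\eta/2$ at some time, then $a_1$ keeps its sign afterwards. Moreover, $a$ enters the $\delta$-ball around one of $\pm\gamma_1e_1$ within a further time that is bounded independently of $N$.

To prove this, note that

$$f_1(a)/a_1=\int_0^1r_1(sa_1,a_2,a_3,\dots)\,ds.$$

This is always at least $-1$. It is at least $\lambda-\kappa$ within distance $\delta$ of $\mathcal C_0$, because $\mathcal C_0\subset\{a_1=0\}$.

Suppose that $|a_1|\ge\omega$ and that neither ball has been entered. By (12) and Lemma 8, $\frac d{dt}\log|a_1|\ge\lambda/2$, except during a total time $T_0$ in which this derivative is at least $-2$. Choose $\omega<\frac\eta2e^{-2T_0}$. Then $|a_1|$ never falls to $\omega$, and it grows exponentially until a ball is entered. Since $a$ is bounded, this takes bounded time. By Step 3, the path then stays in that ball. This proves the claim.

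### Step 5: Escape from the Saddles, and Part 1

Put

$$t_1=t_0+1,\qquad T=\Big(1+\frac\varepsilon2\Big)\frac{\log N}{2\lambda},\qquad d=e^{-(\lambda-2\kappa)T}.$$

For small $\kappa$, we have $d=N^{-1/2-3c_1}$ with $c_1>0$. For $0\le s\le1$, let $x^s$ solve (1) from time $t_1$, with the same Brownian motion and with $x^s(t_1)=x(t_1)+s\xi^1$. The shift adds $se_1$ to $a(t_1)$ and leaves $w(t_1)$ and $z$ unchanged. Call $x^s$ *stuck* if $|\langle\xi^1,x^s\rangle|\le\eta$ throughout $[t_1,t_1+T]$.

*Claim.* On $\mathcal G$, if $s<s'$ and both $x^s$ and $x^{s'}$ are stuck, then $s'-s<d$.

Both paths have $|a_1|\le2\eta$. By Lemma 8, the first path is within $\delta$ of $\mathcal C_0$ except during a total time $T_0$. Split $\Delta=(\Delta_1,\Delta_\perp)$, where $\Delta_1=a_1'-a_1$, and put $q=|\Delta_\perp|/\Delta_1$. Initially $\Delta_1=s'-s$ and $q=0$.

As long as $\Delta_1>0$ and $q\le1$, we have $|\Delta|\le8\eta$. The blocks of $Df(a)$ that couple the first coordinate to the others vanish when $a_1=0$, so they are $O(\eta)$. Hence (13) gives, almost everywhere,

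$$\frac d{dt}\log\Delta_1=r_1(a)+O(\eta),\qquad\dot q\le\big(r_\perp(a)-r_1(a)\big)q+C\eta.$$

By (14), the integral of $r_\perp-r_1$ over any subinterval of length $t$ is at most $-\kappa t+CT_0$. So $q\le C\eta e^{CT_0}/\kappa<1$ for small $\eta$, and the two conditions persist up to time $t_1+T$. Integrating the first relation gives

$$4\eta\ge\Delta_1(t_1+T)\ge(s'-s)\,e^{(\lambda-2\kappa)T-CT_0}.$$

This proves the claim once $4\eta e^{CT_0}<1$.

We next compare the laws of $x^s$ and $x$. On $[0,t_1]$, the process $x(t)+s(t-t_0)^+\xi^1$ solves (1) with an extra drift. This drift acts for one unit of time and has Euclidean norm at most $(2+\|W(u)\|)s\sqrt N$. By Girsanov's theorem and Pinsker's inequality, the laws of $x(t_1)$ and $x(t_1)+s\xi^1$ differ by at most $Cs\sqrt N$ in total variation. The Markov property gives

$$\mathbb P(x^s\text{ is stuck})\ge\mathbb P(x\text{ is stuck})-Cs\sqrt N.$$

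Average this over $s=d,2d,\dots,nd$, where $n=\lceil N^{c_1}\rceil$. On $\mathcal G$, at most one of these solutions is stuck. Therefore

$$\mathbb P(x\text{ is stuck})\le\frac1n+Cnd\sqrt N+\mathbb P(\mathcal G^c)\le2N^{-c_1}.$$

If $\mathcal G$ holds and $x$ is not stuck, then $|a_1|\ge\eta/2$ at some time in $[t_1,t_1+T]$. By Steps 3 and 4, the network recalls one of $\pm\gamma_1(u)\xi^1$ after a further bounded time, and does so until $e^{cN}$. For small $\omega$ and large $N$, this recall starts before $(1+\varepsilon)\log N/(2\lambda(u))$. This proves part 1.

### Step 6: The Matching Lower Bound, Part 2

Take $a(0)=\gamma_2(u)e_2+se_1$ with $|s|\le2\eta$, and put

$$T'=\Big(1-\frac\varepsilon2\Big)\frac{\log N}{2\lambda}.$$

Let $\tau$ be the first time at which $|\langle\xi^1,x\rangle|\ge\eta$.

We first show that, on $\mathcal G$, the path $a$ stays within $\delta$ of $\gamma_2e_2$ up to time $\tau$. On the sphere $\{a_1=0,\ |a-\gamma_2e_2|=\delta/2\}$, the quantity $(a-\gamma_2e_2)\cdot f(a)$ is negative and bounded away from zero. For $\gamma_2>0$, this follows from (6) and $\alpha_2\phi'(\gamma_2)<1$. For $\gamma_2=0$, it follows from

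$$-a\cdot f(a)\ge\sum_{\mu\ge2}|a_\mu|\big(|a_\mu|-\alpha_\mu^+\phi(|a_\mu|)\big).$$

Here each term is positive when $a_\mu\ne0$, and is at least $a_\mu^2/2$ outside a fixed finite set of indices. Up to time $\tau$ we have $|a_1|\le2\eta$. So the first coordinate and the error in (12) perturb the remaining equations by only $O(\eta)$, and confinement follows for small $\eta$.

By (6), the largest entry of $Df(\gamma_2e_2)$ is $\lambda$. Hence, up to time $\tau$,

$$
b\cdot Df(a)b\le(\lambda+\kappa)|b|^2\qquad\text{for all }b. \tag{15}
$$

Let $U_s^\pm$ be the event that $\tau\le T'$ and $\langle\xi^1,x(\tau)\rangle$ has sign $\pm$. The probabilities of these events are continuous in $s$, because $x(0)$ is a nondegenerate Gaussian vector whose mean is affine in $s$. For $s=\pm2\eta$, the event $U_s^\pm$ contains $\mathcal G$. So there is a deterministic $s$ with

$$\mathbb P(U_s^+)=\mathbb P(U_s^-)=:p.$$

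Suppose $p\ge1/N$. Since the noise is additive, solutions are defined for every realization of $(z(0),B)$. Apply (F4) to the sets $U_s^\pm\cap\mathcal G$. We obtain one realization in each set such that

$$\frac2{\sigma^2}\sum_i\big(z_i'(0)-z_i(0)\big)^2+\sum_i\int\Big(\frac d{dt}(B_i'-B_i)\Big)^2dt\le C\log N.$$

This implies $\sup_t\|z'-z\|\le C\sqrt{\log N/N}$. The two solutions have $\Delta(0)=0$. By (13), (15) and Grönwall's inequality, up to the earlier of their two exit times,

$$|\Delta|\le\frac C\lambda\,e^{(\lambda+2\kappa)T'}\sqrt{\frac{\log N}N}=o(1),$$

provided $\kappa$ is small. The quadratic term in (13) is absorbed as long as $|\Delta|\le\omega$, and the displayed bound shows that this condition persists.

Thus, when the first solution exits, the other has $|a_1|\ge\eta/2$ with the same sign. By Step 4 it keeps that sign, so it cannot exit with the opposite one. This contradiction shows that $p<1/N$.

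With probability at least $1-3/N$, the event $\mathcal G$ therefore holds and $\tau>T'$. The network then recalls $\gamma_2(u)\xi^2$ up to time $T'$, which exceeds $(1-\varepsilon)\log N/(2\lambda(u))$ for small $\omega$. This proves part 2 and completes the proof of Theorem 1. $\square$

### Proofs of the Corollaries

By Hoeffding's inequality, with probability $1-e^{-cN}$ all pairs of distinct memories satisfy $|\langle\xi^\mu,\xi^\nu\rangle|\le\varepsilon/(2R)$. We add this to the event of Theorem 1.

*Proof of Corollary 3.* The drift in (1) is $-x$ plus a bounded Lipschitz field, and the noise is nondegenerate. So there is a unique stationary distribution $\pi$. Lemma 5 gives $\|W(u)\|\le CR$, and (2) gives

$$\|x(t)\|\le e^{-t}\|y(0)\|+CR+\|z(t)\|.$$

Letting $t\to\infty$ shows that $\pi$ gives mass at least $1-e^{-cN}$ to the ball of radius $R_1=CR+\sigma+1$.

Start from $\pi$, and apply part 1 of Theorem 1 with $R_1$ in place of $R$, at time $t=N$. With probability $1-O(N^{-c})$, the state $x(N)$ is within $\varepsilon$ of $z(N)\pm\gamma_1\xi^1$. A Gaussian union bound gives $\max_\mu|\langle\xi^\mu,z(N)\rangle|\le\varepsilon/2$, up to an exponentially small probability. Since $\gamma_1\le R$ and $x(N)$ has law $\pi$, the claim follows. $\square$

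*Proof of Corollary 4.* The cue $\tilde\xi$ has overlap at least $\frac12+2\varepsilon$ with its own memory. Its overlap with any other memory is at most $\varepsilon/2+2(\frac14-\varepsilon)<\frac12$. Hence $\alpha_1\phi'(0)\ge1+4\varepsilon$ and $\alpha_2\phi'(0)<1$. So $\gamma_2=0$ and $\lambda\ge4\varepsilon$. $\square$
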